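# What Must Be Known to Cluster Processes Online

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinitely many sequences are revealed gradually. Each has a stationary ergodic distribution, the dependence between them is unrestricted, and those that share a distribution are to be grouped together. This is known to be possible if the number of clusters is given, and impossible if nothing is given. We determine exactly which prior information about the true partition makes it possible. For any family of admissible partitions, with finitely or infinitely many clusters, an almost surely consistent algorithm exists if and only if each "same cluster" relation follows, within the family, from finitely many "different clusters" relations. One minimum-diameter rule is then consistent. More generally, we characterize the almost surely solvable tasks that concern the partition and have finitely many answers. Consistency in probability obeys a different criterion, which we identify for countable families of finite partitions and for assumptions on the proportions of finitely many clusters. In particular, information on proportions can replace the number of clusters in probability, but not almost surely.

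## 1 Introduction

This paper concerns the online clustering problem of Khaleghi, Ryabko, Mary and Preux [4]. A learner watches a collection of sequences in which new sequences keep appearing and old ones keep growing. Every sequence has an unknown stationary ergodic distribution, and nothing is assumed about their joint law. Two sequences belong together when their distributions coincide. The learner is *strongly consistent* if, almost surely, it misjudges each pair only finitely often.

The main theorem of [4] achieves this when the number $k$ of distributions is finite and known. Some information is indispensable, because equality of two stationary ergodic distributions cannot be tested [11]. The case of unknown $k$ is the open direction with which [4] ends.

**Motivation.** The impossibility result of [11] leaves most of that question open, since a user who does not know $k$ often knows something else. It may be known that there are either two or three clusters, of equal size. It may be known that each cluster receives between 6% and 11% of the sequences, or that there are infinitely many sources, each recorded exactly twice. In none of these examples does one admissible partition refine another, so the obstruction of [11] is absent. For a fixed finite batch of sequences, that absence is enough for consistency. We ask what is enough online.

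**Results.** We model prior information as an arbitrary family $\mathcal F$ of partitions of $\mathbb N$ that contains the true one.

Theorem 3.1 gives a necessary and sufficient condition for strong consistency. Whenever $P\in\mathcal F$ puts two sequences together, there must be finitely many pairs, separated by $P$, such that every member of $\mathcal F$ separating them also puts the two sequences together. Under this condition it suffices to minimize a weighted cluster diameter over $\mathcal F$. Without it every algorithm fails, even on binary data that are jointly stationary and ergodic.

Theorem 3.2 characterizes all almost surely solvable tasks about the partition that have finitely many answers, several of which may be correct. Each such task can be solved using only the convergence of pairwise distances. For these tasks, the technique of [4] thus extracts everything that stationarity and ergodicity provide.

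Theorem 3.3 treats consistency in probability for partitions with finitely many clusters. Here finitely many pairs are replaced by weighted samples of sequences. The necessary and sufficient conditions coincide for countable families, and also for families defined by cluster proportions.

These theorems have the following consequences.

- Among assumptions that ignore the arrival order and make every cluster infinite, *only those that fix a finite $k$* allow strong consistency. This is a converse to the theorem of [4].
- If all cluster proportions lie in a known interval $[a,b]$ with $b<2a$, consistency in probability is attainable without $k$.
- If the labels are i.i.d. from a known distribution with infinite support, strong consistency is attainable on a set of label sequences of probability $1-\varepsilon$, for every $\varepsilon>0$ but not for $\varepsilon=0$.
- Even with $k=2$ known, no algorithm makes the fraction of misclustered sequences vanish almost surely on all instances.

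**Related work.** Clustering by process distribution was introduced by Ryabko [10] and carried online in [4, 5]; see also the monograph [13]. These works handle unknown $k$ by restricting the distributions, for example through mixing rates. We leave the distributions unrestricted. The closest lower bound is [11]. It concerns two sequences and holds for the smaller class of B-processes, about which we make no claim. Topological criteria for consistent testing appear in [3, 8, 12]. Yao [14] recently constructed two families of ergodic processes that can be told apart in probability but not almost surely. Our results exhibit this gap for hypotheses as plain as "two equal clusters or three". We know of no earlier characterization for the online problem.

Several ingredients are borrowed. Discounting late sequences comes from [4]. The genericity of ergodic measures is due to Parthasarathy [9], and finite-horizon imitation by ergodic processes underlies the lower bounds of [6, 11, 14, 15]. Our use of Baire category parallels the locking sequences of [2]. Our two combinatorial conditions are relatives of the definite tell-tale sets of [7] and the randomized certificates of [1]. The new difficulty is that an adversary must display a false partition on many sequences while keeping the laws within each true cluster *exactly* equal. Propositions 3.2–3.4 resolve it.

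**Outline.** Section 2 sets up the problem. Section 3 contains the theorems and their proofs, Section 4 applies them, and Section 5 lists what remains open.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. A *partition* is a partition of $\mathbb N$. It is *finite* if it has finitely many blocks. We write $i\sim_P j$ if $i$ and $j$ share a block of $P$, and otherwise say that $P$ *separates* them. Put
$$U_n(P):=\{Q:\ Q\text{ separates every pair in }[n]\text{ that }P\text{ separates}\}.$$
Since $Q\in U_n(P)$ implies $U_n(Q)\subseteq U_n(P)$, these sets are the base of a topology. Its closure operator is
$$\operatorname{cl}\mathcal G=\{P:\ U_n(P)\cap\mathcal G\neq\emptyset\text{ for all }n\}.$$
"Closed", for families of partitions, refers to this topology.

**Online Clustering Protocol.** The data form an infinite real matrix with rows $\mathbf x_r=(X^r_1,X^r_2,\dots)$, $r\in\mathbb N$. At time $t$ the learner holds the prefixes $\mathbf x^t_r$ of length $n_r(t)$ of the rows $r\le N(t)$. The finite numbers $N(t)$ and $n_r(t)$ are deterministic, non-decreasing in $t$, and tend to infinity. This *schedule* is arbitrary and fixed throughout. An algorithm outputs at time $t$ a measurable function of the revealed data and an independent random seed. All probabilities include the seed.

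**Definition 2.1 (Instance).** An *instance* is a law $\gamma$ of the matrix under which each row $r$ has a stationary ergodic law $\rho^r$. Its *pattern* is the partition in which $i\sim j$ if and only if $\rho^i=\rho^j$. A *binary instance* is one with entries in $\{0,1\}$ whose sequence of columns is itself stationary and ergodic.

**Definition 2.2 (Consistency).** A clustering algorithm outputs a partition of $[N(t)]$. It is *strongly consistent on $\mathcal F$* if, for every instance with pattern $P\in\mathcal F$ and every $n$, almost surely its output agrees with $P$ on $[n]$ for all large $t$. It is *weakly consistent on $\mathcal F$* if the probability of this agreement tends to 1.

**Distributional distance.** Let $B^{m,l}$ be the partition of $\mathbb R^m$ into dyadic cubes of side $2^{-l}$, and let
$$d(\rho,\rho'):=\sum_{m,l\ge1}2^{-m-l}\sum_{B\in B^{m,l}}|\rho(B)-\rho'(B)|.$$
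This is a metric on process distributions. Replacing one or both arguments by the empirical frequencies of a finite sample gives $\hat d$, which is bounded by 2 and satisfies the triangle inequality. We use the following fact from [10] (see also [4]): if $\rho$ is stationary ergodic, then
$$\hat d(X_{1..n},\rho)\to0\qquad\rho\text{-a.s.}\tag{1}$$
Write $\hat d_t(i,j):=\hat d(\mathbf x_i^t,\mathbf x_j^t)$. Call an individual matrix *regular for $P$* if every $\hat d_t(i,j)$ converges, and the limit is zero exactly when $i\sim_Pj$. By (1), under any instance with pattern $P$ the matrix is almost surely regular for $P$.

**Definition 2.3 (Certified family).** A family $\mathcal F$ is *certified* if for every $P\in\mathcal F$ and every $i\sim_Pj$ there is an $n$ such that $i\sim_Qj$ for all $Q\in\mathcal F\cap U_n(P)$.

**Definition 2.4 (Task).** A *task* consists of a family $\mathcal F$, a finite nonempty answer set $\mathcal Y$, and a nonempty set $R(P)\subseteq\mathcal Y$ of correct answers for each $P\in\mathcal F$. For $S\subseteq\mathcal Y$ let $\mathcal F_S:=\{P\in\mathcal F:R(P)\subseteq S\}$. Let $Z()$ be the set of all partitions, and define recursively
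$$Z(S_1,\dots,S_m):=\operatorname{cl}\big(\mathcal F_{S_1}\cap Z(S_2,\dots,S_m)\big).$$
The task is *coherent* if $Z(S_1,\dots,S_m)=\emptyset$ whenever $S_1\cap\dots\cap S_m=\emptyset$.

For $S\subseteq\mathcal Y$ we also put
$$K_S:=\bigcup\{Z(S_1,\dots,S_m):\ m\ge0,\ S\cap S_1\cap\dots\cap S_m=\emptyset\}.\tag{2}$$

**Definition 2.5 (Poll).** For a finitely supported probability vector $w$ on $\mathbb N$, let $\Delta_w(P,Q)$ be the least value of $w(D)$ over sets $D\subseteq\mathbb N$ such that $Q$ separates every pair in $\mathbb N\setminus D$ that $P$ separates. A *poll* is a sequence $(w_m)$ of such vectors. It *distinguishes* a family $\mathcal A$ from a family $\mathcal G$ if for some $\varepsilon>0$,
$$\liminf_{m\to\infty}\ \inf_{P\in\mathcal A}\Delta_{w_m}(P,Q)>\varepsilon\qquad\text{for all }Q\in\mathcal G.$$

## 3 Theoretical Results

No measurability or other regularity of $\mathcal F$ is assumed below.

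**Theorem 3.1.** *Let $\mathcal F$ be a nonempty family of partitions.*

***i.*** *If $\mathcal F$ is certified, Algorithm 1 is strongly consistent on $\mathcal F$.*

***ii.*** *Otherwise there is a pair of rows with the following property. For every algorithm and every $\varepsilon>0$, some binary instance with pattern in $\mathcal F$ makes the algorithm misjudge this pair infinitely often with probability at least $1/2-\varepsilon$. If the algorithm is weakly consistent on $\mathcal F$, some such instance makes this probability 1.*

> **Algorithm 1** Minimum weighted diameter
>
> **INPUT:** the family $\mathcal F$ and the data at time $t$
>
> For each restriction $Q$ of a member of $\mathcal F$ to $[N(t)]$, compute
> $$L_t(Q):=\max\{\hat d_t(i,j)/j:\ i<j\le N(t),\ i\sim_Qj\},\qquad\max\emptyset:=0.$$
>
> **OUTPUT:** the first minimizer in a fixed ordering

**Theorem 3.2.** *Consider a task $(\mathcal F,\mathcal Y,R)$.*

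***i.*** *If it is coherent, then on every matrix that is regular for some $P\in\mathcal F$, Algorithm 2 answers in $R(P)$ for all large $t$. In particular this holds almost surely on every instance with pattern $P\in\mathcal F$.*

***ii.*** *Otherwise, for every algorithm and every $\varepsilon>0$, some binary instance with pattern in $\mathcal F$ makes the algorithm answer incorrectly infinitely often with probability at least $1/|\mathcal Y|-\varepsilon$.*

> **Algorithm 2** Successive narrowing
>
> **INPUT:** a coherent task, a periodic listing $A_1,A_2,\dots$ of all subsets of $\mathcal Y$, and the data at time $t$
>
> Set $S\leftarrow\mathcal Y$. Then, for $l=1,\dots,t$:
>
> 1. Set $G_l\leftarrow\{(i,j):\ i<j\le\min(l,N(t)),\ \hat d_t(i,j)>1/l\}$.
> 2. If no member of $K_{S\cap A_l}$ separates all pairs in $G_l$, set $S\leftarrow S\cap A_l$.
>
> **OUTPUT:** the first element of $S$ in a fixed ordering

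For a pair of rows, let $\mathcal F_=$ and $\mathcal F_{\ne}$ be the subfamilies of $\mathcal F$ that join and separate it, respectively.

**Theorem 3.3.** *Let $\mathcal F$ consist of finite partitions.*

***i.*** *Suppose that, for every pair of rows, $\mathcal F_=$ is a countable union of families, each distinguished from $\mathcal F_{\ne}$ by a poll. Then some algorithm is weakly consistent on $\mathcal F$.*

***ii.*** *Suppose that some algorithm is weakly consistent on $\mathcal F$, even just for binary instances. Then for every pair of rows and every $P\in\mathcal F_=$, some poll distinguishes $\{P\}$ from $\mathcal F_{\ne}$.*

*For countable $\mathcal F$, the condition in ii is therefore necessary and sufficient.*

Before giving the proofs in Section 3.1, we describe the mechanism.

The data eventually confirm every true inequality $\rho^i\ne\rho^j$. A learner can therefore use whatever follows from finitely many inequalities, and both algorithms do only this.

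One might hope for more. A late row has the same law as the early rows of its cluster, so once it is long it is unlikely to look like a member of another cluster. By Markov's inequality, most rows look right with high probability, whatever their dependence. This is why polls work in probability.

They fail almost surely because different groups of late rows can spend their small error probabilities on *disjoint* events. One group displays a false partition until the algorithm believes it. On another event a later group does the same, and so on. Each row misbehaves rarely, yet the events nearly exhaust the probability space. The adversary must also split a true cluster without making the laws of its rows differ. It does so by tagging the pieces and applying a common random rotation to the tags.

### 3.1 Proofs

**Palettes.** For a countable set $I$, let $\mathcal S(I)$ be the set of laws of binary arrays $(Y^i_s)_{i\in I,s\in\mathbb N}$ that are invariant under the shift in $s$. With the weak topology it is convex, compact and metrizable. Its ergodic members are its extreme points, so they form a $G_\delta$ set.

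Let $C$ be a finite set of *colors*. A *palette* is a law $\Lambda\in\mathcal S(\mathbb N\times C)$ under which the law $\rho_c$ of the sequence $Y^{r,c}$ does not depend on $r$. Palettes form a compact convex set $\mathcal P_C$. A palette is *proper* if it is ergodic and the $\rho_c$ are pairwise distinct. The *$n$-window* consists of the entries $Y^{r,c}_s$ with $r,s\le n$. Total variation balls on windows form a base for the topology of $\mathcal P_C$.

For a *coloring* $\chi:\mathbb N\to C$, let $\Lambda_\chi\in\mathcal S(\mathbb N)$ be the law of $(Y^{r,\chi(r)})_r$. It depends continuously on $\Lambda$. If $\Lambda$ is proper, then $\Lambda_\chi$ is a binary instance whose blocks are the color classes.

**Proposition 3.1.** *The proper palettes form a dense $G_\delta$ subset of $\mathcal P_C$.*

*Proof.* Distinctness of the $\rho_c$ is an open condition, so only density needs proof. Take a palette with independent entries whose means are distinct across colors, and mix it into the given palette with a small weight. For all but finitely many weights, the resulting means are distinct.

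Next, as in [9], concatenate independent copies of the first $L$ columns, and discard a number of initial columns chosen uniformly from $\{0,\dots,L-1\}$. The result is a palette with the same means. It is ergodic because the concatenation is ergodic for the $L$-th power of the shift. This step changes the law on the $n$-window by at most $n/L$ in total variation. ∎

The next statement says that rare recolorings can be hidden.

**Proposition 3.2.** *Fix a coloring $z$ and $\lambda\in(0,1)$. Let $(\Lambda,\chi)$ be a random pair of a palette and a coloring, taking finitely many values. Suppose that all values of $\Lambda$ have the same marginals $(\rho_c)$, and that*
$$\Pr(\chi(r)\ne z(r))\le\lambda/|C|\quad\text{for every }r.$$
*Then there is a palette $\Lambda'$ with $\Lambda'_z\ge(1-\lambda)\,\mathbb E\Lambda_\chi$ which, on each $n$-window, is within $(n+1)\lambda$ of $\mathbb E\Lambda$ in total variation.*

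*Proof.* Draw $(\Lambda,\chi)$ and then $Y\sim\Lambda$. Put $g_0(r,c):=\chi(r)$ if $\chi(r)\ne z(r)$, and $g_0(r,c):=c$ otherwise. Let $\mu_{r,c}$ be the law of $g_0(r,c)$, and let $\upsilon$ be uniform on $C$. Since $\mu_{r,c}(c')\le\lambda/|C|$ for $c'\ne c$, the formula
$$\lambda\nu_{r,c}:=(1-\lambda)\delta_c+\lambda\upsilon-(1-\lambda)\mu_{r,c}$$
defines a probability vector $\nu_{r,c}$.

Toss an independent coin. With probability $1-\lambda$ set $g:=g_0$. Otherwise draw all $g(r,c)\sim\nu_{r,c}$ independently. Let $\Lambda'$ be the law of $(Y^{r,g(r,c)})_{r,c}$.

This is a mixture of stationary laws. Given $\Lambda$ and $g$, the sequence indexed by $(r,c)$ has law $\rho_{g(r,c)}$. The law of $g(r,c)$ is $(1-\lambda)\delta_c+\lambda\upsilon$ for every $r$. Hence $\Lambda'$ is a palette. The inequality holds because $g_0(r,z(r))=\chi(r)$. Finally, $g(r,c)=c$ for all $r\le n$ and all $c$, except with probability at most $\lambda+n\lambda$. ∎

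**Alarms.** An *alarm* is a sequence $E=(E_t)$ of events, where $E_t$ is determined by the seed and the data revealed by time $t$. Put
$$E_{\ge T}:=\bigcup_{t\ge T}E_t,\qquad E_\infty:=\bigcap_TE_{\ge T}.$$
The probability of $\bigcup_{t=T}^{T'}E_t$ is continuous in $\gamma\in\mathcal S(\mathbb N)$, since the event involves finitely many entries. So $\gamma\mapsto\gamma(E_{\ge T})$ is lower semicontinuous.

Say that $P$ *provokes $E$ at level $p$* if the open set
$$\{\Lambda\in\mathcal P_C:\ \Lambda_z(E_{\ge T})>p'\}$$
is dense in $\mathcal P_C$ for every finite $C$, every coloring $z$ constant on the blocks of $P$, every $T$, and every $p'<p$. Every partition provokes the sure alarm at level 1. No partition provokes the empty alarm at a positive level.

**Proposition 3.3.** *The family of partitions that provoke $E$ at level $p$ is closed.*

*Proof.* Let $P$ lie in its closure. Fix $C,z,T,p'$ as in the definition, and a nonempty open set $V\subseteq\mathcal P_C$. Choose a palette $\Lambda^0$, an $n$ and an $\varepsilon>0$ such that $V$ contains the open ball of radius $2\varepsilon$ around $\Lambda^0$ on the $n$-window. Let $V_0$ be the corresponding open ball of radius $\varepsilon$. Choose $p''\in(p',p)$, then $\lambda\in(0,1)$ with
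$$(n+1)\lambda<\varepsilon,\qquad(1-\lambda)p''>p',$$
and then an integer $h\ge|C|/\lambda$.

Put $m_1:=1$, and do the following for $a=1,\dots,h$. Choose $Q_a\in U_{m_a}(P)$ that provokes $E$ at level $p$. Rows of $[m_a]$ in one block of $Q_a$ lie in one block of $P$. So there is a coloring $\chi_a$ that is constant on the blocks of $Q_a$ and equals $z$ on $[m_a]$. Since $Q_a$ provokes $E$, for some $t_a\ge T$ the open set
$$V_a:=\Big\{\Lambda\in V_{a-1}:\ \Lambda_{\chi_a}\Big(\bigcup_{t=T}^{t_a}E_t\Big)>p''\Big\}$$
is nonempty. Put $m_{a+1}:=\max(m_a,N(t_a))$. Let $\chi'_a$ equal $\chi_a$ on $[m_{a+1}]$ and $z$ elsewhere.

Take $\Lambda\in V_h$. Rows beyond $m_{a+1}$ are unseen at time $t_a$, so $\Lambda_{\chi'_a}(E_{\ge T})>p''$ for every $a$. The coloring $\chi'_a$ differs from $z$ only in $(m_a,m_{a+1}]$, and these intervals are disjoint. For $a$ uniform in $[h]$, each row is therefore recolored with probability at most $1/h\le\lambda/|C|$. Proposition 3.2, applied to $(\Lambda,\chi'_a)$, gives $\Lambda'\in V$ with
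$$\Lambda'_z(E_{\ge T})\ge(1-\lambda)p''>p'.\qquad∎$$

**Proposition 3.4.** *Suppose that $P$ provokes $E$ at level $p$. Let $\Gamma$ be the set of binary instances $\gamma$ with pattern $P$ and $\gamma(E_\infty)\ge p$.*

*(a) The set $\Gamma$ is nonempty.*

*(b) If an alarm $E'$ satisfies $\gamma(E'_\infty)\ge q$ for all $\gamma\in\Gamma$, then $P$ provokes $E'$ at level $q$.*

*Proof.* Fix a finite $C$, a coloring $z$ constant on the blocks of $P$, and a nonempty open $V\subseteq\mathcal P_C$. Number the blocks in order of first appearance, and let $b(r)\le r$ be the number of the block containing $r$.

*Tags.* Let $C_j:=C\times\mathbb Z/2^j\mathbb Z$, identifying $C_0$ with $C$. For a 2-adic integer $\omega$ define
$$\chi_{j,\omega}(r):=\big(z(r),\ b(r)+\omega\bmod2^j\big).$$
For each $j$ there are $2^j$ such colorings, and all are constant on the blocks of $P$.

For $\Lambda\in\mathcal P_{C_j}$, let $M_j\Lambda$ be the law of $(Y^{r,(c,\,b(r)+W)})_{r,c}$, where $Y\sim\Lambda$ and $W$ is independent and uniform on $\mathbb Z/2^j\mathbb Z$. The tag $b(r)+W$ is uniform for every $r$, so $M_j\Lambda\in\mathcal P_C$. The map $M_j$ is continuous, and
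$$(M_j\Lambda)_z=\int\Lambda_{\chi_{j,\omega}}\,d\omega,\tag{3}$$
where $d\omega$ is Haar probability measure.

A palette $\Lambda$ on $C_{j-1}$ lifts to a palette $\tilde\Lambda$ on $C_j$ by setting $\tilde Y^{r,(c,u)}:=Y^{r,(c,\,u\bmod2^{j-1})}$. The lift satisfies
$$M_j\tilde\Lambda=M_{j-1}\Lambda,\qquad\tilde\Lambda_{\chi_{j,\omega}}=\Lambda_{\chi_{j-1,\omega}}.\tag{4}$$

*Requirements.* Write the set of ergodic members of $\mathcal S(\mathbb N)$ as $\bigcap_{j\ge1}O_j$ with $O_j$ open. Let $H_j$ be the set of $\gamma\in O_j$ such that $\gamma(E_{\ge j})>p-1/j$ and any two rows of $[j]$ separated by $P$ have different laws. It is open.

The palettes $\Lambda\in\mathcal P_{C_j}$ with $\Lambda_{\chi_{j,\omega}}\in H_j$ for all $\omega$ are dense. Indeed, they include all proper palettes in the intersection of $2^j$ dense open sets supplied by the hypothesis, and Proposition 3.1 applies.

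*Construction.* Fix a compatible metric on $\mathcal S(\mathbb N)$. We choose palettes $\Lambda^j\in\mathcal P_{C_j}$ and radii $\delta_j>0$, writing $\gamma_{j,\omega}:=\Lambda^j_{\chi_{j,\omega}}$. Start with any $\Lambda^0\in V$ and $\delta_0:=1$. By density, continuity and (4), we can take $\Lambda^j$ so near the lift of $\Lambda^{j-1}$ that, for all $\omega$,
$$M_j\Lambda^j\in V,\qquad\gamma_{j,\omega}\in H_j,\qquad\operatorname{dist}(\gamma_{j,\omega},\gamma_{j-1,\omega})\le\delta_{j-1}/2.$$
Then take $\delta_j\le\delta_{j-1}/2$ so small that the finitely many closed $\delta_j$-balls around the $\gamma_{j,\omega}$ lie in $H_j$.

For each $\omega$ these balls are nested. Hence $\gamma_{j,\omega}$ converges to some $\gamma_\omega\in\bigcap_jH_j$. This limit is ergodic, satisfies $\gamma_\omega(E_\infty)\ge p$, and gives different laws to rows separated by $P$. Rows in one block have equal laws under every $\gamma_{j,\omega}$, and hence under $\gamma_\omega$. Thus $\gamma_\omega\in\Gamma$, which proves (a).

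Under the hypothesis of (b), lower semicontinuity gives
$$\liminf_j\gamma_{j,\omega}(E'_{\ge T})\ge\gamma_\omega(E'_{\ge T})\ge q$$
for all $\omega$ and $T$. By (3) and Fatou's lemma, $\liminf_j(M_j\Lambda^j)_z(E'_{\ge T})\ge q$. Every $M_j\Lambda^j$ lies in $V$, and $V$ was arbitrary. This proves (b). ∎

**Proposition 3.5 (Transfer).** *Suppose that $\gamma(E_\infty)=1$ for every binary instance with pattern in $\mathcal G$. Then every $P\in\operatorname{cl}\mathcal G$ is the pattern of a binary instance with $\gamma(E_\infty)=1$.*

*Proof.* Each $Q\in\mathcal G$ provokes the sure alarm at level 1, and hence provokes $E$ at level 1 by Proposition 3.4(b). Now apply Propositions 3.3 and 3.4(a). ∎

**Proof of Theorem 3.2.** Each $Z(S_1,\dots,S_m)$ is closed, and deleting a term of the sequence can only enlarge it. If an intersection of subsets of $\mathcal Y$ is empty, at most $|\mathcal Y|$ of them already have empty intersection. So in Definition 2.4 and in (2) it suffices to consider $m\le|\mathcal Y|$. In particular every $K_S$ is closed.

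**i. Sufficiency.** Coherence means that $K_{\mathcal Y}=\emptyset$, while $K_\emptyset$ contains all partitions. For $P\in\mathcal F$ we have
$$P\notin K_S\ \Longrightarrow\ P\notin K_{S\cap R(P)},\tag{5}$$
because $P\in Z(S_1,\dots,S_m)$ implies $P\in Z(R(P),S_1,\dots,S_m)$.

The sets $G_l$ increase with $l$; put $G_0:=\emptyset$. By induction, after step $l$ no member of $K_S$ separates all pairs in $G_l$. The partition into singletons separates every pair, so $S$ is never empty.

Let the matrix be regular for $P\in\mathcal F$. Choose $n$ such that $U_n(P)\cap K_S=\emptyset$ for each of the finitely many $S$ with $P\notin K_S$. Choose $l\ge n$ such that $A_l=R(P)$ and $1/l$ is smaller than every nonzero limiting distance between rows of $[n]$. For all large $t$, the set $G_l$ contains only pairs separated by $P$, and it contains all such pairs in $[n]$.

Fix such a $t\ge l$, and let $S$ be the value held before step $l$. Since $P$ separates all pairs in $G_{l-1}$, we have $P\notin K_S$. By (5) and the choice of $n$, the set $U_n(P)$ misses $K_{S\cap R(P)}$. Every partition separating all pairs in $G_l$ lies in $U_n(P)$. So the test at step $l$ succeeds, and the output lies in $R(P)$.

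**ii. Necessity.** Take $S_1,\dots,S_m$ with $m\le|\mathcal Y|$, empty intersection, and $Z(S_1,\dots,S_m)\ne\emptyset$. Let $y_t$ be the answers of an algorithm. Let $q$ be the supremum, over binary instances with pattern in $\mathcal F$, of its probability of infinitely many errors. Put
$$E^a_t:=\{y_t\in S_a\cap\dots\cap S_m\},$$
and let $E^{m+1}$ be the sure alarm.

We show by downward induction that every member of $Z(S_a,\dots,S_m)$ provokes $E^a$ at level $1-(m+1-a)q$. This is trivial for $a=m+1$. Let $P\in\mathcal F_{S_a}\cap Z(S_{a+1},\dots,S_m)$. Under any binary instance $\gamma$ with pattern $P$, the answers eventually lie in $S_a$ with probability at least $1-q$. Therefore
$$\gamma(E^a_\infty)\ge\gamma(E^{a+1}_\infty)-q.$$
Proposition 3.4(b) gives the claim for $P$, and Proposition 3.3 extends it to the closure.

So some partition provokes the empty alarm $E^1$ at level $1-mq$. Hence $q\ge1/m\ge1/|\mathcal Y|$. ∎

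**Proof of Theorem 3.1. i. Sufficiency.** Let the matrix be regular for $P\in\mathcal F$. The terms of $L_t(P)$ with $j>J$ are at most $2/J$, and the finitely many others tend to zero. So $L_t(P)\to0$. The output is thus the restriction of some $Q_t\in\mathcal F$ with $L_t(Q_t)\to0$.

If $P$ separates $i<j$, then $\hat d_t(i,j)/j$ has a positive limit, so $Q_t$ eventually separates them. Hence, for each $n$, eventually $Q_t\in U_n(P)$. If $i\sim_Pj$, Definition 2.3 now gives $i\sim_{Q_t}j$ for all large $t$.

**ii. Necessity.** If $\mathcal F$ is not certified, then for some pair of rows there is a $P\in\mathcal F_=\cap\operatorname{cl}\mathcal F_{\ne}$. The two-answer task of judging this pair is not coherent, so Theorem 3.2.ii gives the first claim. A weakly consistent algorithm almost surely separates the pair infinitely often on every instance with pattern in $\mathcal F_{\ne}$. Proposition 3.5 gives the second claim. ∎

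**Proof of Theorem 3.3. i. Sufficiency.** It is enough to judge each pair $(i,j)$ correctly with probability tending to 1. We can then process the rows in order, attaching each to the first earlier row declared equal to it, or opening a new cluster if there is none.

Write $\mathcal F_==\bigcup_a\mathcal A_a$, with polls $(w^a_m)$ and constants $\varepsilon_a$ as in Definition 2.5. Let $s_P(r)$ be the first row in the block of $P$ containing $r$, and call these first rows *leaders*. After a countable subdivision, we may assume that all members of $\mathcal A_a$ have the same finite set of leaders.

At time $t$ use $w:=w^a_m$, where $m\le t$ is the largest index such that every row in the support of $w^a_m$ has been seen to length at least $m$. This index is deterministic and tends to infinity. For rational $\delta>0$ define two kinds of tests, which fail if the data they need are not yet available.

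- The *equality test* $(a,\delta)$ passes if the leaders are pairwise at empirical distance at least $6\delta$, and some $P\in\mathcal A_a$ satisfies
$$w\{r:\hat d_t(r,s_P(r))\ge2\delta\}\le\varepsilon_a/2.$$
- The *inequality test* $\delta$ passes if $\hat d_t(i,j)>\delta$.

The tests are measurable, since only finitely many restrictions of $P$ matter. Enumerate them, and answer according to the kind of the first passing test among the first $t$ (arbitrarily if none passes). It suffices to show that some test of the correct kind passes with probability tending to 1, and that each test of the wrong kind passes with probability tending to 0.

Fix $a$ and $\delta$. Let $B_t$ be the set of rows $r$ in the support of $w$ with $\hat d(\mathbf x_r^t,\rho^r)\ge\delta$. There are finitely many distinct row laws, so (1) and linearity of expectation give
$$\mathbb E\,w(B_t)\to0.\tag{6}$$

Suppose that the pattern lies in $\mathcal A_a$, and take $6\delta$ smaller than all nonzero distances between row laws. By (1) and (6), test $(a,\delta)$ passes with probability tending to 1. Each inequality test passes with probability tending to 0.

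Suppose instead that the pattern is $Q\in\mathcal F_{\ne}$. Then some inequality test passes with probability tending to 1. Assume that $(a,\delta)$ passes with witness $P$. Let $D$ consist of $B_t$, the rows counted by the test, and the rows outside the support of $w$. If $r,r'\notin D$ and $r\sim_Qr'$, then
$$\hat d_t(s_P(r),s_P(r'))<2\delta+\delta+\delta+2\delta,$$
so $r\sim_Pr'$. For large $t$ it follows that
$$\varepsilon_a<\Delta_w(P,Q)\le w(D)\le\varepsilon_a/2+w(B_t).$$
By (6), the probability of this tends to 0.

**ii. Necessity.** Let $P\in\mathcal F_=$ have $k$ blocks, and let $z:\mathbb N\to C:=[k]$ number them. Let $E_t$ be the event that the algorithm separates the pair. By weak consistency, the closed sets
$$\{\Lambda\in\mathcal P_C:\ \Lambda_z(E_t)\le1/4\text{ for all }t\ge T\},\qquad T\in\mathbb N,$$
cover the proper palettes. By Proposition 3.1 and Baire's theorem, one of them contains an open ball $V$. We may take $V$ to have radius $2\varepsilon$ on an $n$-window, around a proper palette $\Lambda^0$. Fix the corresponding $T$. Choose $\theta,\lambda\in(0,1/2)$ with $kn^2\theta<\varepsilon$ and $(n+1)\lambda<\varepsilon$.

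For a partition $Q$, define a palette $\Lambda^Q$ as follows. Draw $Y\sim\Lambda^0$, and give the blocks of $Q$ independent uniform tags in $[0,1]$. Independently with probability $\theta$, replace each entry $Y^{r,c}_s$ by a fresh bit whose mean is the tag of the block of $r$. The marginals of $\Lambda^Q$ do not depend on $Q$, and $\Lambda^Q$ is within $\varepsilon$ of $\Lambda^0$ on the window.

Let $\chi$ be a coloring constant on the blocks of $Q$. Given the tags, the array with law $\Lambda^Q_\chi$ is a factor of the product of an ergodic process and an i.i.d. process, so it is ergodic. Rows in one block of $Q$ have the same law. For almost all tags, rows in different blocks have different means. Thus $\Lambda^Q_\chi$ is a mixture of binary instances with pattern $Q$. By dominated convergence,
$$\Lambda^Q_\chi(E_t)\to1\qquad\text{if }Q\in\mathcal F_{\ne}.\tag{7}$$

Fix $t\ge T$. Call a set *effective* if it equals $\{r\le N(t):\chi(r)\ne z(r)\}$ for some partition $Q$ and some coloring $\chi$ with $\Lambda^Q_\chi(E_t)\ge1/2$. For each effective set choose such a pair, with $\chi=z$ beyond $N(t)$.

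No random effective set can contain every row with probability at most $\lambda/k$. Otherwise Proposition 3.2 would give $\Lambda'\in V$ with $\Lambda'_z(E_t)\ge(1-\lambda)/2>1/4$. By the minimax theorem for finite games, there is a probability vector $w_t$ on $[N(t)]$ giving every effective set weight at least $\lambda/k$. If there is no effective set, take any $w_t$.

Let $Q\in\mathcal F_{\ne}$. Only finitely many colorings are constant on its blocks, so by (7) all of them yield effective sets for large $t$. If $Q$ separates every pair outside $D$ that $P$ separates, then one of these colorings agrees with $z$ outside $D$. So $D$ contains an effective set. Hence $\Delta_{w_t}(P,Q)\ge\lambda/k$ for all large $t$, and $(w_t)_{t\ge T}$ is the required poll. ∎

## 4 Applications

### 4.1 A converse for known $k$

Call $\mathcal F$ *order-blind* if it is invariant under permutations of finitely many rows. All assumptions about the number, sizes or limiting proportions of the clusters are of this kind.

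**Corollary 4.1.** *Let $\mathcal F$ be nonempty and order-blind.*

***i.*** *If some member has infinitely many blocks, strong consistency is impossible, unless the only member is the partition into singletons.*

***ii.*** *Suppose that all blocks of all members are infinite. Then strong consistency is possible if and only if all members have the same finite number of blocks.*

***iii.*** *Under the assumption of ii, suppose that the numbers of blocks that occur are $k_1<\dots<k_m<\infty$, with $m\ge2$. Then no algorithm with answers in $\{k_1,\dots,k_m\}$ eventually avoids the true number, almost surely on every instance.*

*Proof.* A member with infinitely many blocks can be permuted so as to separate all of $[n]$. It then lies in every $U_n(P)$, so no relation $i\sim_Pj$ with $i\ne j$ is certified. This proves i.

Suppose that all members have $k$ blocks, and let $[n]$ meet every block of $P$. Any $Q\in\mathcal F\cap U_n(P)$ refines $P$ on $[n]$ and has no more blocks there, so it equals $P$ on $[n]$. Thus $\mathcal F$ is certified, which recovers the solvability proved in [4].

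Conversely, let $P\in\mathcal F$ have $k$ blocks and let $Q\in\mathcal F$ have more, all infinite. Take distinct $i\sim_Pj$ in $[n]$. Restrict $P$ to $[n]$ and move $j$ to a block of its own. The result has at most $k+1$ blocks, so it is the restriction of a permuted copy of $Q$. Hence $\mathcal F$ is not certified. Together with i, this proves ii.

For iii, let the correct answers be the values other than the true one, and let $S_a$ omit only $k_a$. Then $\mathcal F_{S_a}$ consists of the members with $k_a$ blocks. The preceding paragraph gives $\mathcal F_{S_a}\subseteq\operatorname{cl}\mathcal F_{S_{a+1}}$. So $Z(S_1,\dots,S_m)=\operatorname{cl}\mathcal F_{S_1}\ne\emptyset$, while $\bigcap_aS_a=\emptyset$. Apply Theorem 3.2.ii. ∎

### 4.2 Known proportions

Let $\Theta$ be a nonempty set of finite probability vectors with positive entries. Let $\mathcal F(\Theta)$ consist of the finite partitions whose blocks have natural densities forming, in some order, a member of $\Theta$. Let $\mathcal M_k\subseteq\mathbb R^k$ be the set of push-forwards of vectors $\pi'\in\Theta$ of length $k'>k$ under maps $[k']\to[k]$. These are the proportions obtainable by merging clusters.

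**Corollary 4.2.** *Strong consistency on $\mathcal F(\Theta)$ is possible if and only if all members of $\Theta$ have the same length. Weak consistency is possible if and only if, for every $k$, no member of length $k$ lies in the Euclidean closure of $\mathcal M_k$.*

*Proof.* The first statement follows from Corollary 4.1.

Assume the condition of the second, and fix a pair $i<j$. Number blocks by first appearance, and use the $\ell_1$ distance. Take $k$, an $n\ge j$, a rational vector $v\in\mathbb R^k$, and a rational $\eta>0$ with $\operatorname{dist}(v,\mathcal M_k)>4\eta$. Let $\mathcal A$ consist of those $P\in\mathcal F_=$ that have $k$ blocks, all meeting $[n]$, and whose block frequencies in $[m]$ are within $\eta$ of $v$ for all $m\ge n$. These countably many families cover $\mathcal F_=$.

Let $w_m$ be the average of the uniform distributions on $[n]$ and $[m]$. Suppose that $m\ge n$, $P\in\mathcal A$, $Q\in\mathcal F_{\ne}$, and that $D$ witnesses
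$$\Delta_{w_m}(P,Q)<\min\big(1/(2n),\eta/2\big).$$
Then $D$ misses $[n]$. So $Q$ strictly refines $P$ on $[n]$ and has more than $k$ blocks. Also $|D\cap[m]|<\eta m$. Hence some $k$-coloring constant on the blocks of $Q$ has frequencies in $[m]$ within $3\eta$ of $v$. But for large $m$, depending only on $Q$, every such coloring has frequencies within $\eta$ of $\mathcal M_k$. This is a contradiction, so Theorem 3.3.i applies.

Conversely, let $\pi\in\Theta$ be the limit of push-forwards $\mu^l$ of longer vectors $\pi^l\in\Theta$ under maps $g_l$. After passing to a subsequence, one color $c$ has at least two preimages under every $g_l$. Take $P$ with densities $\pi$ and block coloring $z$, and take two rows $i,j$ of color $c$.

Fix a poll and $\varepsilon\in(0,1)$. For large $l$ we have $\mu^l=(1-\varepsilon)\pi+\varepsilon\nu$ for a probability vector $\nu$. Independently for each row $r$, keep the color $z(r)$ with probability $1-\varepsilon$, and otherwise redraw it from $\nu$. Then choose a label in the $g_l$-preimage of that color, with probabilities proportional to $\pi^l$. Finally, reset the labels of $i$ and $j$ to two different preimages of $c$.

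By the law of large numbers, the partition $Q$ by labels almost surely has densities $\pi^l$, so it belongs to $\mathcal F_{\ne}$. Deleting the recolored rows shows that $\mathbb E\Delta_{w_m}(P,Q)\le\varepsilon$. By Fatou's lemma, some $Q\in\mathcal F_{\ne}$ has $\liminf_m\Delta_{w_m}(P,Q)\le\varepsilon$. So no poll distinguishes $\{P\}$ from $\mathcal F_{\ne}$, and Theorem 3.3.ii applies. ∎

If all proportions lie in $[a,b]$ with $b<2a$, every merged vector has an entry of at least $2a$, so the condition holds. Proportions between 6% and 11%, for example, allow any $k$ from 10 to 16. They permit weak consistency and rule out strong consistency. The same is true of "two equal clusters or three". The inequality $b<2a$ cannot be relaxed to $b\le2a$, as the uniform vectors of lengths $k$ and $2k$ show.

### 4.3 Infinitely many clusters

Call $\mathcal F$ an *antichain* if no member strictly refines another. An antichain that is compact in the usual topology, that of agreement on initial segments, is certified. Indeed, if $Q_n\in\mathcal F\cap U_n(P)$ separates a fixed pair $i\sim_Pj$ for every $n$, then a subsequential limit of $(Q_n)$ strictly refines $P$.

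For example, sources recorded exactly twice can be clustered if the two recordings arrive at most $L$ rows apart, for a known $L$. If the delay is unrestricted, Corollary 4.1.i rules out strong consistency.

**Corollary 4.3.** *Let the rows carry i.i.d. labels from a known distribution $\pi$ with full support on $\mathbb N$. For every $\varepsilon>0$, some algorithm is strongly consistent on the partitions given by a set of label sequences of probability at least $1-\varepsilon$. This fails for $\varepsilon=0$.*

*Proof.* Let $\Omega$ be the Borel set of label sequences in which every label $c$ has density $\pi_c$. It has probability 1.

Its partitions form an antichain. Suppose that $Q$ strictly refines $P$, with both arising from $\Omega$. The density of each block of $P$ is at least the sum of the densities of its sub-blocks. Both totals are 1, so equality holds throughout. The sum of squared densities is then strictly larger for $P$ than for $Q$, although both equal $\sum_c\pi_c^2$.

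By inner regularity, $\Omega$ has a compact subset of probability at least $1-\varepsilon$. Its partitions form a compact antichain, and Theorem 3.1.i applies.

Given a set of probability 1, intersect it with $\Omega$ and with its countably many images under finite permutations. The result has probability 1. Its partitions form a nonempty order-blind family, each member of which has infinitely many infinite blocks. Corollary 4.1.i applies. ∎

### 4.4 The error rate

The experiments of [4] measure the fraction of misclustered sequences, which the consistency theorem there does not control. Let $e_t$ be the smallest fraction of $[N(t)]$ that must be deleted for the output to agree with the pattern.

**Corollary 4.4.** *Suppose that an algorithm has $e_t\to0$ in probability on every binary instance with two clusters of positive density. Then for every $\varepsilon\in(0,1/2)$ there is a binary instance, whose clusters are the odd and the even rows, on which $\limsup_te_t\ge1/2-\varepsilon$ almost surely. In particular, no algorithm has $e_t\to0$ almost surely on all two-cluster instances.*

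*Proof.* Let $\mathcal G$ consist of the two-block partitions with densities $1-\varepsilon/2$ and $\varepsilon/2$. Its closure contains the odd–even partition. Let $E_t$ be the event that some output cluster has at least $(1-\varepsilon)N(t)$ rows. Its probability tends to 1 on binary instances with pattern in $\mathcal G$. By Proposition 3.5, it almost surely occurs infinitely often on some binary odd–even instance. Whenever it occurs there, $e_t\ge1/2-\varepsilon-1/N(t)$. ∎

## 5 Outlook

For information about the partition, Theorem 3.1 settles when strongly consistent online clustering is possible under arbitrary dependence. Several questions remain. We do not have an exact criterion for weak consistency for general uncountable families, or for partitions with infinitely many blocks. Theorem 3.2 assumes a finite answer set, and the proof of sufficiency uses this assumption. Our algorithms take the family as an oracle, and we make no claim about their running time. Finally, it would be valuable to characterize assumptions that constrain the partition and the distributions jointly.
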